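\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amssymb,amsthm,amsmath}
\usepackage{algorithm,algorithmic}
\usepackage{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}
\renewcommand{\theassumption}{\Alph{assumption}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\co}{\mathrm{co}}
\newcommand{\tO}{\widetilde O}

\begin{document}

\title{Fritz-John Points from Pass/Fail Queries: Near-Optimal Rates for Weakly Convex Constraints and Rates Linear in Dimension for Arbitrary Closed Sets}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study nonsmooth nonconvex constrained optimization when each query reveals one bit: whether a point is feasible with objective value below a chosen threshold. The method is given bounds on the problem constants, a starting point with its value, and a feasible ball around that point, whose radius enters only logarithmically. For $M$-Lipschitz, $\rho$-weakly convex problems in $\R^d$ with initial gap $\Delta$, we show that the randomized complexity of finding a feasible point near an $\epsilon$-Fritz-John point is
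$\rho\Delta\epsilon^{-2}\cdot d\min\{d,M^2\epsilon^{-2}\}$
up to logarithmic factors. No constraint qualification is assumed. The lower bound holds for small $\epsilon$ in every dimension above a logarithmic threshold, even when the objective is linear and known. We then allow any closed feasible set and any Lipschitz objective. A simple method finds a feasible $(\delta,\epsilon)$-Goldstein Fritz-John point in $\tO(d\Delta M^2\delta^{-1}\epsilon^{-3})$ queries, the rate known for unconstrained minimization from function values. In high dimension, this is optimal up to a factor $M/\epsilon$ and logarithms. The analysis uses Gaussian isoperimetry in place of any regularity of the constraints.
\end{abstract}

\section{Introduction}

We consider problems of the form
\begin{equation}\label{main}
\begin{cases}
\min_{x\in\R^d} & f(x)\\
\mathrm{s.t.} & x\in C,
\end{cases}
\end{equation}
where $f$ is Lipschitz and $C$ is closed. Our central case is $C=\{x\mid g(x)\le0\}$ with $f$ and $g$ weakly convex and nonsmooth. Finitely many constraints are covered by letting $g$ be their maximum.

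Jia and Grimmer~\cite{JG} showed that this case needs no constraint qualification. Their method reaches a feasible approximate Fritz-John (FJ) point with $O(\epsilon^{-4})$ subgradients, a rate that cannot be improved even without constraints~\cite{LP}. Their inner loop, Polyak's switching subgradient method~\cite{Polyak}, uses the value of the constraint only to decide whether an iterate passes a feasibility test. Their optimality condition remains attainable however degenerate the constraint is. These two facts suggest a question: can FJ points be found efficiently from the test alone, with no access to $g$ at all?

\paragraph{Pass/Fail Queries}
In our model, an algorithm submits a pair $(x,t)$ and learns only whether
\begin{equation}\label{oracle}
x\in C\quad\text{and}\quad f(x)\le t .
\end{equation}
Constraints seen only in this way are common in simulation-based design, where a run either returns a value or fails~\cite{LW,DRRZ}. One such run answers~\eqref{oracle}, and $f$ is never needed outside $C$. The same model arises when one optimizes over the decision region of a classifier that reports only labels~\cite{CJW}.

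\paragraph{Fritz-John Stationarity}
The FJ conditions ask for a convex combination of an objective subgradient and active constraint subgradients to vanish. The Karush-Kuhn-Tucker (KKT) conditions also require the objective to receive positive weight. For weakly convex problems, we use the approximate version of~\cite{JG}. A general closed set comes with no constraint function, so there we use the unit normals of $C$ and combine them over a ball of radius $\delta$, in the manner of Goldstein stationarity~\cite{ZLJSJ,GJ}.

\subsection{Contribution}

Our methods are randomized and start from a point surrounded by a feasible ball. They return exactly feasible points, although their queries may be infeasible.

\paragraph{Matching Bounds under Weak Convexity}
Theorem~\ref{thm:wc} finds a point within $\epsilon/\rho$ of an $\epsilon$-FJ point using
\[
\tO\left(\Big(1+\frac{\rho\Delta}{\epsilon^2}\Big)\, d\,\min\Big\{d,\frac{M^2}{\epsilon^2}\Big\}\right)
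\]
queries. Theorem~\ref{thm:lower} shows that this is optimal up to logarithms, jointly in $d,\rho,M,\Delta$ and $\epsilon$, provided $\epsilon$ is small and $d$ exceeds a logarithmic threshold. In high dimension, replacing all values and subgradients by single bits therefore costs a factor of $d$, and this cost is unavoidable. Under a constraint qualification, the same methods give KKT points (Corollary~\ref{cor:kkt}).

\paragraph{A Rate Linear in Dimension for Every Closed Set}
Theorem~\ref{thm:closed} assumes nothing about $C$ beyond closedness and the starting ball. Its boundary may have cusps or be fractal. The leading term of the query bound is $d\Delta M^2/(\delta\epsilon^3)$, which equals the rate of~\cite{KS} for unconstrained Lipschitz minimization from function values. For $d\ge M^2/\epsilon^2$, our lower bound matches it in $d$, $\Delta$ and $\delta$, but leaves a factor $M/\epsilon$ open.

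\paragraph{Isoperimetry in Place of Regularity}
Let $P(z)$ be the probability that a small Gaussian perturbation of $z$ passes the test. Near a point that is not stationary, the set of passing points is locally invariant under a cone of directions. Gaussian isoperimetry turns this invariance into a lower bound on a directional derivative of $P$, wherever $P$ is bounded away from $0$ and $1$. A randomized bisection finds such a point at logarithmic cost, and the gradient of $P$ there serves as a stochastic subgradient. The smoothing radius can be tiny, since no smoothness constant enters the rate.

\subsection{Related Work}

\paragraph{Nonsmooth Nonconvex Functional Constraints}
Proximal methods for weakly convex constraints were analyzed under constraint qualifications in~\cite{MLY,BDL} and without them in~\cite{JG}. Grimmer and Jia~\cite{GJ} extended FJ guarantees to Lipschitz constraint functions. All of these use constraint values and subgradients. Buzaglo and Kornowski~\cite{BK} obtained a $\tO(d\delta^{-1}\epsilon^{-3})$ zeroth-order rate over a known convex set, accessed by projection or linear minimization. Our search for a descent step descends from Mifflin's method~\cite{Mifflin}, from its finite-time successors~\cite{ZLJSJ,DDLPY}, and from the online gradient viewpoint of~\cite{CMO}.

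\paragraph{Membership and Comparison Oracles}
The published guarantees we know of for pass/fail constraints are asymptotic, as for mesh adaptive direct search~\cite{AD}, or they assume convexity or a regular boundary. Lee, Sidford and Vempala~\cite{LSV} solve convex problems with $\tO(d^2)$ membership queries. We use their separation routine, in our low-dimensional bound only. Normals of regular boundaries are estimated from binary answers in~\cite{CJW,SX}. Gaussian smoothing produces cuts for star-convex functions in~\cite{LV}, and smoothed indicators of arbitrary sets underlie the robustness certificates of~\cite{CRK}. The link between normals and cone invariance is classical~\cite{Rock,CLSW}.

\paragraph{Lower Bounds}
Li and Pan~\cite{LP} proved the $\Omega(\epsilon^{-4})$ first-order bound for weakly convex minimization by chaining nonsmooth convex blocks, building on~\cite{CDHS}. For convex minimization from exact values, Kerger~\cite{Kerger} proved a nearly quadratic deterministic bound, and Zhang et al.~\cite{ZZQL} proved a randomized bound of order $d\min\{d,\epsilon^{-2}\}$, up to logarithms, using random maxima of linear functions. Each stage of our construction is an instance of that kind, analyzed through the product structure of transcripts familiar from communication complexity~\cite{BJKS}. Our chain places all stages in the same coordinates, so each of them pays for the full dimension.

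\subsection{Vignette: Discarding the Constraint Function Can Help}

Consider minimizing $|x_1-1|+|x_2-1|$ over the half-plane $x_1\le0$. Suppose this constraint is written as $\chi(x_1)\le0$, where $\chi$ is Lipschitz, is weakly convex, has the sign of its argument, and equals $s|s|$ near zero. Since $\chi'(0)=0$, every point of the line $x_1=0$ is an exact FJ point. At each of them, the proximal subproblem of~\cite{JG} has only its center as a feasible point.

A pass/fail method cannot see $\chi$, and Definition~\ref{def:gfj} below involves only the true normal $(1,0)$. For $\epsilon\le1/4$, that definition can hold only if $x_1\ge-\delta$ and $|x_2-1|\le\delta$. So Theorem~\ref{thm:closed} returns a point within $\sqrt2\delta$ of the minimizer. This removes degeneracy caused by the description of $C$. Degeneracy of the set itself, such as a cusp, can still produce FJ points that are not KKT points.

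\section{Preliminaries}

We write $\|\cdot\|$ for the Euclidean norm, $B(x,r)$ for a closed ball, and $\co$ for the convex hull. The Clarke subdifferential is $\partial f$, and $\partial_\delta f(x)=\co\bigcup_{z\in B(x,\delta)}\partial f(z)$. A function $h$ is $\rho$-weakly convex if $h+\frac\rho2\|\cdot\|^2$ is convex. Then, for $s\in[0,1]$,
\begin{equation}\label{wc}
h(a+s(b-a))\le(1-s)h(a)+sh(b)+\tfrac\rho2s(1-s)\|b-a\|^2 .
\end{equation}
A unit vector $\nu$ is a proximal normal to $C$ at $z\in C$ if $\dist(z+s\nu,C)=s$ for some $s>0$. Let $N_\delta(x)$ be the set of unit proximal normals at points of $C\cap B(x,\delta)$. The notation $\tO$ hides powers of logarithms of $d$, of the inverse failure probability, and of dimensionless ratios of the problem parameters.

\begin{assumption}\label{A}
The set $C$ is closed and $f:\R^d\to\R$ is $M$-Lipschitz.
\end{assumption}
\begin{assumption}\label{B}
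We know a point $x_0$, its value $f(x_0)$, and a radius $r_0>0$ with $B(x_0,r_0)\subseteq C$.
\end{assumption}
\begin{assumption}\label{C}
We know a bound $\Delta\ge f(x_0)-\inf_C f$.
\end{assumption}
These suffice for our result on closed sets. The matching bounds concern the following subclass. The constants $M$ and $\rho$ are known to the algorithm.
\begin{assumption}\label{D}
We have $C=\{x\mid g(x)\le0\}$, where $g$ is $M$-Lipschitz and both $f$ and $g$ are $\rho$-weakly convex.
\end{assumption}

\begin{definition}\label{def:fj}
Under Assumption~\ref{D}, a feasible $x$ is an $\epsilon$-FJ point if there are $\zeta_f\in\partial f(x)$, $\zeta_g\in\partial g(x)$ and $\gamma_0,\gamma\ge0$ with $\gamma_0+\gamma=1$ such that
\[
\|\gamma_0\zeta_f+\gamma\zeta_g\|\le\epsilon,\qquad |\gamma g(x)|\le\epsilon^2/\rho .
\]
It is an $\epsilon$-KKT point if these inequalities hold with $\gamma_0=1$ and some $\gamma\ge0$. A feasible point within distance $\eta$ of such a point is an $(\epsilon,\eta)$-FJ or $(\epsilon,\eta)$-KKT point, respectively.
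\end{definition}
For $\rho=1$, these are the notions of~\cite{JG}. The factor $1/\rho$ makes them invariant under changes of units.

\begin{definition}\label{def:gfj}
A point $x\in C$ is a $(\delta,\epsilon)$-Goldstein FJ point if
\[
\dist\big(0,\ \co(\partial_\delta f(x)\cup M N_\delta(x))\big)\le\epsilon .
\]
\end{definition}

Dividing $f$ by $M$ reduces to $M=1$. Under Assumption~\ref{D}, multiplying $x$ by $\rho/M$ and both functions by $\rho/M^2$ reduces to $M=\rho=1$, with $\epsilon$ replaced by $\epsilon/M$ and $\Delta$ by $\rho\Delta/M^2$. The lemmas and proofs below use these units.

Set $n=d+1$ and let $e$ be the last coordinate vector of $\R^n$. The oracle~\eqref{oracle} tests membership in the closed set
\[
E=\{(x,t)\mid x\in C,\ f(x)\le t\}.
\]
Our methods move a center $p\in\R^n$ downward while keeping it close to $E$. Given $0<\tau\le R$, the next center is sought in the convex set
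\[
U(p)=\{u\mid \|u-p\|\le R,\ e^T(u-p)\le-\tau\}.
\]

\begin{definition}\label{def:esc}
A center $p$ is escapable if there are $y\in U(p)$ and $\theta\in\{0,1\}$ with the following property. For every $z\in B(p,R)$, the vector $v=y-p-\theta(z-p)$ satisfies
\begin{equation}\label{inv}
a\in E\cap B(z,\tau),\quad s\ge0,\quad\|\xi\|\le\tau,\quad a+s(v+\xi)\in B(z,\tau)
\quad\Longrightarrow\quad a+s(v+\xi)\in E .
\end{equation}
\end{definition}
When $\theta=0$, the set $E$ is locally invariant under translations in directions near $y-p$. When $\theta=1$, it is locally invariant under motion toward $y$. Each of our stationarity notions can fail only in one of these ways.

\begin{lemma}\label{lem:closed}
Let Assumption~\ref{A} hold with $M=1$, and let $\epsilon\le1$, $R=\delta/4$ and $\tau=\epsilon R/8$. If $(x,t)\in E\cap B(p,\tau)$ and $x$ is not a $(\delta,\epsilon)$-Goldstein FJ point, then $p$ is escapable.
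\end{lemma}

\begin{lemma}\label{lem:wc}
Let Assumptions~\ref{A} and~\ref{D} hold with $M=\rho=1$, and let $\epsilon\le1$, $R=\epsilon/17$ and $\tau=R^2/8$. Put $h(x,t)=\max\{f(x)-t,g(x)\}$. If $(x,t)\in E\cap B(p,\tau)$ and $x$ is not an $(\epsilon,\epsilon)$-FJ point, then $p$ is escapable. Moreover, there is $y$ with $B(y,\tau)\subseteq U(p)$ such that all $a\in B(p,R+\tau)$, $y'\in B(y,2\tau)$ and $s\in[0,1]$ satisfy
\begin{equation}\label{star}
\|y'-a\|\le2R,\qquad h(a+s(y'-a))\le(1-s)h(a)-sR^2 .
\end{equation}
\end{lemma}
Note that $h$ is $1$-weakly convex and $\sqrt2$-Lipschitz, and that $E=\{h\le0\}$.

\section{Algorithms}

We first give a method based on Gaussian smoothing, then a cutting plane variant for low dimensions, and finally the lower bounds. Section~\ref{analysis} contains the proofs.

\subsection{A Smoothed Search for the Next Center}

For a failure probability $\beta\in(0,1)$, set
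\begin{equation}\label{params}
\begin{gathered}
r_1=\min\{\tau,r_0\},\qquad r=\frac{\tau r_1}{4096R\sqrt n},\qquad K=\Big\lfloor\frac\Delta\tau\Big\rfloor+4,\qquad
T=\Big\lceil\frac{1024R^2}{\tau^2}\Big\rceil\Big\lceil\log_2\frac{4K}\beta\Big\rceil,\\
J=\Big\lceil4\ln\frac{40KTR}{r\beta}\Big\rceil,\qquad L=\Big\lceil200\ln\frac{8KT(J+1)}\beta\Big\rceil .
\end{gathered}
\end{equation}
With $Z$ a standard Gaussian vector in $\R^n$, define
\[
P(z)=\Pr[z+rZ\in E],\qquad \Gamma(z)=r\nabla P(z)=\Ex[\mathbf 1_E(z+rZ)Z].
\]
The function $P$ is smooth and $\|\Gamma(z)\|\le1$. Let $\widehat P(z)$ be the fraction of $L$ fresh samples $z+rZ$ that lie in $E$. Let $\widehat\Gamma(z)$ be the average of $n$ fresh samples of $\mathbf 1_E(z+rZ)Z$. Then $\widehat\Gamma(z)$ is unbiased and $\Ex\|\widehat\Gamma(z)\|^2\le2$.

\begin{algorithm}[ht]
\caption{$\mathrm{Search}(p)$}\label{alg:search}
\begin{algorithmic}
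\STATE Set $u=p-\tau e$.
\FOR{$T$ rounds}
\STATE If $\widehat P(u)\ge0.5$, return $u$. Otherwise set $[s_-,s_+]=[0,1]$.
\FOR{at most $J$ draws}
\STATE Draw $s$ uniformly from $[s_-,s_+]$, set $z=p+s(u-p)$, and compute $\widehat P(z)$.
\STATE If $\widehat P(z)>0.7$, set $s_-=s$. If $\widehat P(z)<0.3$, set $s_+=s$. If neither holds, stop drawing.
\ENDFOR
\STATE Set $u=\mathrm{proj}_{U(p)}\big(u+\frac\tau{16}\widehat\Gamma(z)\big)$.
\ENDFOR
\STATE Return ``stall''.
\end{algorithmic}
\end{algorithm}

The next lemma is the reason this search works for every closed set.

\begin{lemma}\label{lem:iso}
If~\eqref{inv} holds at $z$ with $\|v\|\le2R$, and $P(z)\in[1/4,3/4]$, then $\Gamma(z)^Tv\ge3\tau/16$.
\end{lemma}

\subsection{The Pass/Fail Descent Method}

\begin{algorithm}[ht]
\caption{The Pass/Fail Descent Method}\label{alg:main}
\begin{algorithmic}
\STATE Set $p=(x_0,f(x_0)+2r_1)$.
\STATE Replace $p$ by $\mathrm{Search}(p)$ until the search stalls, using at most $K$ calls.
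\STATE Draw $L$ samples $p+rZ$ and return one that lies in $E\cap B(p,\tau)$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:core}
Let Assumptions~\ref{A}--\ref{C} hold with $M=1$, and let $0<\tau\le R$. Algorithm~\ref{alg:main} makes $\tO\big((1+\Delta/\tau)\,dR^2/\tau^2\big)$ queries. With probability at least $1-\beta$, its final center $p$ is not escapable and it returns a point $(x,t)\in E\cap B(p,\tau)$.
\end{theorem}

Combining this with Lemma~\ref{lem:closed} and undoing the normalization gives our result for closed sets.

\begin{theorem}\label{thm:closed}
Let Assumptions~\ref{A}--\ref{C} hold, and let $\delta>0$ and $0<\epsilon\le M$. With probability at least $1-\beta$, Algorithm~\ref{alg:main} finds a $(\delta,\epsilon)$-Goldstein FJ point using
\[
\tO\left(\Big(1+\frac{\Delta}{\delta\epsilon}\Big)\frac{dM^2}{\epsilon^2}\right)\quad\text{queries.}
\]
\end{theorem}

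\subsection{Cutting Planes in Low Dimension}\label{sec:low}

Under weak convexity, $E$ is almost convex at small scales, and accurate cuts become cheap. Take $R$ and $\tau$ from Lemma~\ref{lem:wc} and $r_1,K$ from~\eqref{params}. Set
\[
\omega_0=\min\Big\{\frac{r_1}4,\frac R{4\sqrt n}\Big\},\qquad \iota=\frac{\omega_0}{2K},\qquad \omega_k=\omega_0-k\iota\quad(0\le k\le K).
\]
Call $z$ \emph{$\omega$-padded} if the $2n$ points $z\pm\omega e_i$ all lie in $E$, where the $e_i$ are the coordinate vectors.

\begin{lemma}\label{lem:cut}
Let $p$ be $\omega_k$-padded with $k<K$, and suppose $u\in U(p)$ is not $\omega_{k+1}$-padded. For any $\beta'\in(0,1)$, a procedure using $\tO(d)$ queries returns a unit vector $\nu$ with the following property. If~\eqref{star} holds for $p$ and $y$, then $\nu^T(y-u)\le-\tau/2$ with probability at least $1-\beta'$.
\end{lemma}

The variant starts from the same center as Algorithm~\ref{alg:main}. At the $k$th center $p$, counting from zero, it sets $V=U(p)$ and runs at most $T'=\lceil3n\ln(2R/\tau)\rceil$ rounds. Each round tests the centroid $u$ of $V$. If $u$ is $\omega_{k+1}$-padded, it becomes the next center. Otherwise $V$ is intersected with $\{q\mid\nu^T(q-u)\le0\}$, where $\nu$ comes from Lemma~\ref{lem:cut} with $\beta'=\beta/(KT')$. If all $T'$ rounds fail, the method returns $p+\omega_ke_1$. We count only queries here, not the work of computing centroids.

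\begin{theorem}\label{thm:wc}
Let Assumptions~\ref{A}--\ref{D} hold and let $0<\epsilon\le M$. Use Algorithm~\ref{alg:main} if $d\ge M^2/\epsilon^2$, and the cutting plane variant otherwise. With probability at least $1-\beta$, this finds an $(\epsilon,\epsilon/\rho)$-FJ point using
\[
\tO\left(\Big(1+\frac{\rho\Delta}{\epsilon^2}\Big)\,d\,\min\Big\{d,\frac{M^2}{\epsilon^2}\Big\}\right)\quad\text{queries.}
\]
\end{theorem}

\begin{corollary}\label{cor:kkt}
Suppose also that, for some $\sigma\in(0,M]$, we have $\dist(0,\partial g(x))\ge\sigma$ whenever $-\sigma^2/\rho\le g(x)\le0$. Then applying Theorem~\ref{thm:wc} with accuracy $\sigma\epsilon/(4M)$ gives an $(\epsilon,\epsilon/\rho)$-KKT point.
\end{corollary}

\subsection{Lower Bounds}

\begin{theorem}\label{thm:lower}
There are absolute constants $c_0,C_0>0$ for which the following holds. Consider either task:
\begin{itemize}
\item[(a)] finding an $(\epsilon,\epsilon/\rho)$-FJ point under Assumptions~\ref{A}--\ref{D} with $r_0=\epsilon^2/(\rho M)$, where we set $\Lambda=\rho\Delta/\epsilon^2$;
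\item[(b)] finding a $(\delta,\epsilon)$-Goldstein FJ point under Assumptions~\ref{A}--\ref{C} with $r_0=\delta$, where we set $\Lambda=\Delta/(M\delta)$.
\end{itemize}
Suppose $\epsilon\le c_0M$, $\Lambda\ge C_0$ and $d\ge C_0\ln(d\Lambda)$. Any randomized algorithm that succeeds with probability at least $1/2$ on every instance must make, in the worst case, at least
\[
\frac{c_0\,\Lambda\,d\,\min\{d,M^2/\epsilon^2\}}{\ln^2(d\Lambda)}
\]
queries. This holds even if $f$ is a linear function known to the algorithm.
\end{theorem}

Since $f$ is known, the bound also applies to methods with access to values and subgradients of the objective. The proof chains many copies of the following game.

\begin{lemma}\label{lem:stage}
Let $a_1,\dots,a_m$ be independent $N(0,I/\bar d)$ vectors in $\R^{\bar d}$, and let $c>0$. A test $(w,\vartheta)$ with $\|w\|\le1$ returns the least $j$ with $\sqrt m\,a_j^Tw<\vartheta$, or returns $0$ if there is none. For any deterministic adaptive strategy making $q$ tests, the probability that some test with $\vartheta\ge c$ returns $0$ is at most $2q\ln(m+1)/(c^2m\bar d)$.
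\end{lemma}

\section{Convergence Analysis}\label{analysis}

\subsection{Proof of Theorem~\ref{thm:core}}

The algorithm makes at most $KT(n+(J+1)L)+L$ queries, which gives the stated count.

We analyze an \emph{ideal} run and compare it with the real one at the end. In the ideal run, each $\widehat P(z)$ is projected onto $[P(z)-0.05,P(z)+0.05]$, and the number of draws in a bisection is not capped. The law of each estimate still depends only on $P(z)$.

\paragraph{The centers.}
The initial center has $B(p,r_1)\subseteq E$. By Markov's inequality,
\begin{equation}\label{tail}
\Pr[r\|Z\|>\tau]\le\Pr[r\|Z\|>r_1]\le\frac{r^2n}{r_1^2}=\Big(\frac{\tau}{4096R}\Big)^2 .
\end{equation}
So the initial center has $P(p)\ge0.45$, and the acceptance test ensures the same for all later centers. By~\eqref{tail}, every center satisfies $\Pr[p+rZ\in E\cap B(p,\tau)]\ge0.44$. In particular, $e^Tp\ge\inf_Cf-\tau$. The height $e^Tp$ starts at no more than $f(x_0)+2\tau$ and drops by at least $\tau$ with each move. Hence there are at most $K-1$ moves, and the ideal run stalls within $K$ calls.

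\paragraph{Length of a bisection.}
Fix a rejected $u$, so that $P(u)\le0.55$. Put $z_s=p+s(u-p)$ and $\pi(s)=P(z_s)$. Then $r\pi'(s)=\Gamma(z_s)^T(u-p)$, so $|\pi'|\le R/r$.

Throughout the bisection, $\pi(s_-)\ge0.45$ and $\pi(s_+)\le0.55$. An update makes either $\pi(s_-)>0.65$ or $\pi(s_+)<0.35$. So after any update,
\begin{equation}\label{gap}
\pi(s_-)-\pi(s_+)\ge0.1,\qquad s_+-s_-\ge r/(10R).
\end{equation}
The longer of the two pieces created by a draw has, in expectation, $3/4$ of the current length. By Markov's inequality,
\begin{equation}\label{len}
\Pr[\text{at least }j\text{ updates}]\le(10R/r)(3/4)^j\qquad(j\ge1).
\end{equation}
The expected number of draws is therefore at most $5+\log_{4/3}(10R/r)$. This is at most $\sqrt{R/r}$, because $R/r\ge4096$.

\paragraph{Sign of the final slope.}
Let $s^*$ be the last draw and let $\theta\in\{0,1\}$. We claim that
\begin{equation}\label{sign}
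\Ex\big[(1-\theta s^*)\,\Gamma(z_{s^*})^T(u-p)\big]\le\tau/16 .
\end{equation}
Let $w(q)$ be the probability that the ideal estimate lies in $[0.3,0.7]$ when the true value is $q$. This function vanishes outside $[1/4,3/4]$. Condition on a draw being made from $[s_-,s_+]$, and set $W(s)=\int_{\pi(s_-)}^{\pi(s)}w(q)\,dq$, so that $|W|\le1/2$. The contribution of this draw to the left side of~\eqref{sign} is
\[
\frac r{s_+-s_-}\int_{s_-}^{s_+}(1-\theta s)\,w(\pi(s))\,\pi'(s)\,ds
=\frac r{s_+-s_-}\Big[(1-\theta s_+)W(s_+)+\theta\int_{s_-}^{s_+}W(s)\,ds\Big].
\]
For the first draw, $s_+-s_-=1$. For later draws, $W(s_+)\le0$ by~\eqref{gap}. In both cases the contribution is at most $r$. Summing over draws bounds the left side of~\eqref{sign} by $r\sqrt{R/r}=\sqrt{rR}\le\tau/64$, which proves the claim.

\paragraph{Progress at an escapable center.}
Let $y$ and $\theta$ be as in Definition~\ref{def:esc}. Put $z=z_{s^*}$ and $v=y-p-\theta(z-p)$. Then $\|v\|\le2R$, $P(z)\in[1/4,3/4]$, and
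\[
y-u=v-(1-\theta s^*)(u-p).
\]
Lemma~\ref{lem:iso} and~\eqref{sign} give $\Ex[\widehat\Gamma(z)^T(y-u)]\ge\tau/8$. Since $y\in U(p)$ and projections are nonexpansive, the updated point $u^+$ satisfies
\[
\Ex\|u^+-y\|^2\le\|u-y\|^2-2\cdot\frac\tau{16}\cdot\frac\tau8+2\Big(\frac\tau{16}\Big)^2=\|u-y\|^2-\frac{\tau^2}{128}.
\]
Any $u\in U(p)$ has $\|u-y\|\le2R$. So from any such $u$, the expected number of further rejections is at most $512R^2/\tau^2$. Each block of $\lceil1024R^2/\tau^2\rceil$ rounds thus produces an acceptance with conditional probability at least $1/2$. The search stalls at a given escapable center with probability at most $\beta/(4K)$.

\paragraph{Comparison with the real run.}
Couple the two runs until they first differ. Each of the following events has probability at most $\beta/4$:
\begin{itemize}
\item Some estimate is altered by the projection. Hoeffding's inequality bounds this probability by $2KT(J+1)e^{-L/200}$.
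\item Some bisection makes $J$ updates. This follows from~\eqref{len} and the choice of $J$.
\item The ideal run stalls at an escapable center.
\item None of the last $L$ samples lies in $E\cap B(p,\tau)$. This has probability at most $0.56^L$.
\end{itemize}
Outside these events, the runs agree and the conclusion holds.\qed

\subsection{Proof of Theorem~\ref{thm:wc} and Corollary~\ref{cor:kkt}}

For Algorithm~\ref{alg:main}, combine Theorem~\ref{thm:core} with Lemma~\ref{lem:wc}. There $\tau$ is of order $\epsilon^2$ and $R/\tau=136/\epsilon$.

Now consider the cutting plane variant. The initial center is $\omega_0$-padded. Every center is padded, so it lies within $\tau$ of $E$. As in the previous proof, there are at most $K-1$ moves. The total number of queries is $KT'\cdot\tO(d)=\tO((1+\Delta/\epsilon^2)d^2)$.

Consider a center $p$ whose candidate output $(x,t)=p+\omega_ke_1\in E$ has $x$ not an $(\epsilon,\epsilon)$-FJ point. Lemma~\ref{lem:wc} supplies $y$. With probability at least $1-\beta/K$, every cut made at $p$ satisfies Lemma~\ref{lem:cut}, and then $V$ always contains $B(y,\tau/2)$. By Gr\"unbaum's theorem~\cite{Grunbaum}, a half-space whose boundary passes through the centroid of a convex body retains at most a fraction $1-\exp(-1)<\exp(-1/3)$ of its volume. After $T'$ cuts, the volume of $V$ would be less than $(\tau/2R)^n$ times that of $B(p,R)$. This is impossible if $V\supseteq B(y,\tau/2)$, so the method leaves $p$. A union bound over the centers proves the theorem.

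For the corollary, return to general units. Take an $\epsilon'$-FJ point $x$ with $\epsilon'=\sigma\epsilon/(4M)\le\sigma/4$. If $\gamma\le1/2$, then $\gamma_0\ge1/2$. Otherwise $|g(x)|\le2\epsilon'^2/\rho\le\sigma^2/\rho$, so $(1-\gamma_0)\sigma-\gamma_0M\le\sigma/4$. In both cases $\gamma_0\ge\sigma/(4M)$. Dividing the two FJ inequalities by $\gamma_0$ shows that $x$ is an $\epsilon$-KKT point.\qed

\subsection{Proof of Theorem~\ref{thm:lower}}

We use normalized units. Let $\bar d=d-1$ and $c=1/40$. Put $K=\lfloor\Lambda/400^2\rfloor-1$ in case (a) and $K=\lfloor\Lambda/8\rfloor-1$ in case (b). For a large absolute constant $C_1$, set
\[
m=\min\Big\{\big\lfloor(2160\epsilon)^{-2}\big\rfloor,\ \Big\lfloor\frac{\bar d}{C_1\ln(dK)}\Big\rfloor\Big\},\qquad
q_0=\Big\lfloor\frac{c^2m\bar d}{40\ln(m+1)}\Big\rfloor .
\]
For suitable $c_0$ and $C_0$, we have $K\ge4$, $m\ge1$ and $q_0\ge1$.

\paragraph{The instance.}
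Draw independent $a_{kj}\sim N(0,I/\bar d)$ in $\R^{\bar d}$ for $1\le k\le K$ and $1\le j\le m$. We call $(a_{kj})_j$ \emph{stage} $k$. Let $\psi(s)=c\max\{2-s^2,-2\}$, and define, for $(w,t)\in\R^{\bar d}\times\R$,
\[
G(w,t)=\max\Big\{\|w\|-1,\ \ c(t-K),\ \ \max_{k,j}\big(\psi(t-k)-\sqrt m\,a_{kj}^Tw\big)\Big\}.
\]
We have $\psi\le2c$ everywhere, $\psi\ge c$ on $[-1,1]$, and $\psi=-2c$ outside $(-2,2)$. The function $G+ct^2$ is convex, $G$ is $4c$-Lipschitz in $t$, and $G(0,-1)=-2c$.

Let $S_k=\sum_ja_{kj}$. Call the draw \emph{good} if
\[
\|a_{kj}\|\le2\quad\text{and}\quad|a_{kj}^TS_{k'}-\mathbf 1_{k=k'}|\le1/16\qquad\text{for all }k,k',j.
\]
The event $|\|a_{kj}\|^2-1|>1/32$ has probability at most $2\exp(-\bar d/8192)$. Given $a_{kj}$ outside this event, the sum of the other terms in $a_{kj}^TS_{k'}$ is a centered Gaussian with variance at most $2m/\bar d$. So for large $C_1$, a union bound shows that the draw is good with probability at least $19/20$.

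For a good draw, $G$ is $3\sqrt m$-Lipschitz and $\|S_k\|^2\le17m/16$. Given $t\le K-1$, let $I$ be the set of stages with $|t-k|<2$, so $|I|\le4$. Put
\[
w^\circ=\frac1{10\sqrt m}\sum_{k\in I}S_k .
\]
Then $\|w^\circ\|\le1/2$. Also $\sqrt m\,a_{kj}^Tw^\circ$ is at least $3c$ for $k\in I$ and at least $-c$ for $k\notin I$. Hence
\begin{equation}\label{slater}
G(w^\circ,t)\le-c .
\end{equation}
For a feasible $(w,t)$ with $t\le K-1$, we use the direction $D=(w^\circ-w,1/8)$, which has $\|D\|<2$.

\paragraph{Location of solutions in case (a).}
Let $\ell=400\epsilon$ and write $x=\ell(w,t)$. Take $g(x)=\ell^2G(w,t)$, $f(x)=-\ell^2t$ and $x_0=\ell(0,-1)$. For a good draw, both functions are $1$-Lipschitz and $1$-weakly convex. The gap is at most $\ell^2(K+1)\le\Delta$. The ball of radius $2c\ell^2\ge\epsilon^2$ around $x_0$ is feasible.

Suppose an $\epsilon$-FJ point has $t\le K-1$. Then some $\zeta\in\partial G(w,t)$ and multipliers satisfy
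\[
\|(0,-\gamma_0)+\gamma\zeta\|\le1/400,\qquad\gamma|G(w,t)|\le1/400^2 .
\]
Convexity of $G+ct^2$, the Lipschitz bound in $t$, and~\eqref{slater} give $\zeta^TD\le-c+|G(w,t)|+c/2$. Therefore
\[
-\frac2{400}\le\big((0,-\gamma_0)+\gamma\zeta\big)^TD\le-\frac{\gamma_0}8-\frac{\gamma c}2+\frac1{400^2}\le-\frac1{80}+\frac1{400^2},
\]
which is false. So every $(\epsilon,\epsilon)$-FJ point has $t>K-2$.

\paragraph{Location of solutions in case (b).}
Scaling $x$ and $f$ by a common factor preserves $\epsilon$ and $\Lambda$, so we may assume $\delta=3\epsilon$. Take $C=\{G\le0\}$, $f(w,t)=-8\delta t$ and $x_0=(0,-1)$. For a good draw, $f$ is $1$-Lipschitz, the gap is at most $8\delta(K+1)\le\Delta$, and $B(x_0,\delta)\subseteq C$.

Let $(w,t)\in C$ with $t\le K-1$. Take $z=(w',t')\in C$ within $\delta$ of this point, $\|\xi\|\le\delta$ and $s\in[0,1]$. We can write
\[
z+s(D+\xi)=\big(w'+s(w^\circ-w'),\,t'\big)+s(0,1/8)+s\big((w'-w,0)+\xi\big).
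\]
By convexity in $w$, the two Lipschitz bounds and~\eqref{slater}, the value of $G$ there is at most $s(-c+c/2+9\sqrt m\,\delta)\le0$. So any unit proximal normal $\nu$ at $z$ has $\nu^T(D+\xi)\le0$. Taking $\xi=\delta\nu$ gives $\nu^TD\le-3\epsilon$. Also $\nabla f^TD=-3\epsilon$. Every vector in the convex hull of Definition~\ref{def:gfj} thus has norm above $3\epsilon/2$. Again, every solution has $t>K-2$.

\paragraph{A simulated oracle.}
Since $f$ is known, a query amounts to asking whether $G(w,t)\le0$. Fix a deterministic algorithm and count its output as its last query. Suppose it makes $q<Kq_0/2$ queries in total.

The simulator keeps a pointer $k$, initially $1$, and examines stage $k$ through the tests of Lemma~\ref{lem:stage}. It answers ``infeasible'' if $\|w\|>1$ or $t>K$. Otherwise it proceeds as follows.
\begin{enumerate}
\item While $t>k-1$, it applies the test $(w,c)$ to stage $k$. If the result is $0$, it increases $k$ by one. If not, it answers ``infeasible'' and ends the query.
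\item Once $t\le k-1$, it answers according to the constraints of stages $1,\dots,\min\{k,K\}$. For stage $k\le K$, it uses the test $(w,\psi(t-k))$.
\end{enumerate}

Let $k$ be the pointer at the end of a query with $\|w\|\le1$ and $t\le K$. We claim that the answer is correct whenever
\begin{equation}\label{hidden}
\sqrt m\,|a_{k'j}^Tw|<c\qquad\text{for all }k'>k\text{ and all }j .
\end{equation}
Suppose first that the answer is given in step 1. If $t\le k+1$, then $\psi(t-k)\ge c$ and stage $k$ is violated. If $t>k+1$, then stage $\lceil t\rceil$ is violated by~\eqref{hidden}. Suppose next that the answer is given in step 2. Then every later stage has threshold $-2c$ and is satisfied by~\eqref{hidden}.

The event that the pointer equals $k$ after the $i$th query is determined by stages $1,\dots,k$. On that event, so is the query itself. Later stages are independent of these. Hence~\eqref{hidden} fails at some query with probability at most
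\[
2qKm\exp\big(-c^2\bar d/(2m)\big).
\]
This is at most $1/20$ for large $C_1$, since $q\le Kmd$.

\paragraph{Counting tests.}
Call stage $k$ \emph{fast} if the pointer leaves it within $q_0$ tests. Given the earlier stages, the tests applied to stage $k$ form a deterministic adaptive strategy. By Lemma~\ref{lem:stage}, the stage is fast with probability at most $1/20$. So with probability at least $4/5$, fewer than $K/4$ stages are fast.

On that event, reaching pointer $K$ requires leaving at least $K-1-K/4\ge K/2$ stages that are not fast. Each of them receives at least $q_0$ tests that do not move the pointer, and each such test ends a query. This would take at least $Kq_0/2>q$ queries. So the pointer stays at most $K-1$, and the simulator never declares a point with $t>K-2$ feasible.

Thus the probability that the draw is good and the algorithm succeeds is at most $1/5+1/20$. Averaging over the seed of a randomized algorithm, some good draw has success probability at most $(1/4)/(19/20)<1/2$. Finally, $Kq_0/2$ is at least an absolute constant times $\Lambda d\min\{d,\epsilon^{-2}\}/\ln^2(d\Lambda)$.\qed

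\subsection{Proof of Lemmas}

\subsubsection{Proof of Lemma~\ref{lem:closed}}

Let $S=\co(\partial_\delta f(x)\cup N_\delta(x))$. Its elements have norm at most one, and $\dist(0,S)>\epsilon$. By separation, some unit vector $v_0$ has $\zeta^Tv_0\le-\epsilon$ for all $\zeta\in S$. Take $\theta=0$ and $y=p+(Rv_0/2,-\tau)\in U(p)$. For $\|\xi\|\le\tau$, write $y-p+\xi=(w,b)$. Then
\[
b\ge-2\tau,\qquad\zeta^Tw\le-\epsilon R/2+\tau=-3\tau\quad\text{for all }\zeta\in S.
\]

Consider a segment as in~\eqref{inv}, starting at $a=(a_x,a_t)\in E$. Its $x$-components lie within $R+2\tau\le\delta/2$ of $x$. Let $\varphi(s)=\dist(a_x+sw,C)$ along the segment. Suppose $\varphi(s)>0$, and let $z'$ be a point of $C$ nearest to $q=a_x+sw$. Since $x\in C$, we have $\|z'-x\|\le2\|q-x\|\le\delta$. Thus $\nu=(q-z')/\varphi(s)$ lies in $N_\delta(x)$. From $\varphi(s+s')\le\|q+s'w-z'\|$, the upper right derivative of $\varphi$ at $s$ is at most $\nu^Tw<0$. As $\varphi$ is continuous and $\varphi(0)=0$, it vanishes on the whole segment.

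Lebourg's mean value theorem~\cite{CLSW} gives $f(a_x+sw)\le f(a_x)-3\tau s\le a_t+sb$. So the segment stays in $E$.\qed

\subsubsection{Proof of Lemma~\ref{lem:wc}}

Let $H(w)=\max\{f(w)-f(x),g(w)\}$ and $F(w)=H(w)+16\|w-x\|^2$. Then $F$ is $31$-strongly convex and $F(x)=0$. Its minimizer $\hat x$ satisfies $\frac{31}2\|\hat x-x\|^2\le-F(\hat x)$.

Suppose $F(\hat x)\ge-4R^2$. Then $\|\hat x-x\|^2\le8R^2/31$ and $-9R^2\le H(\hat x)\le0$, so $\hat x$ is feasible. By optimality and the subdifferential rule for a maximum,
\[
\gamma_0\zeta_f+\gamma\zeta_g=32(x-\hat x)
\]
for some convex combination of subgradients at $\hat x$, where $\gamma>0$ only if $g(\hat x)=H(\hat x)$. The right side has norm at most $17R=\epsilon$, and $|\gamma g(\hat x)|\le9R^2\le\epsilon^2$. So $x$ is an $(\epsilon,\epsilon)$-FJ point, contrary to assumption.

Hence $F(\hat x)<-4R^2$. If $\|\hat x-x\|\le R/2$, let $y^\circ=\hat x$. Otherwise let $y^\circ$ be the point of $[x,\hat x]$ at distance $R/2$ from $x$, where $F\le0$ by convexity. In both cases, $\|y^\circ-x\|\le R/2$ and $H(y^\circ)\le-4R^2$.

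Set $y=(y^\circ,e^Tp-2\tau)$. Then $\|y-p\|\le R/2+3\tau$. Since $\tau\le R/136$, we get $B(y,\tau)\subseteq U(p)$ and the distance bound in~\eqref{star}. From $f(x)\le t\le e^Tp+\tau$, we get $h(y)\le-4R^2+3\tau$. So every $y'\in B(y,2\tau)$ has $h(y')\le-4R^2+6\tau\le-3R^2$. Now~\eqref{wc} gives~\eqref{star}.

Finally, take $\theta=1$, so that $v=y-z$. For $a\in B(z,\tau)$ and $\|\xi\|\le\tau$, we have $v+\xi=y'-a$ with $y'=y+(a-z)+\xi\in B(y,2\tau)$. So~\eqref{star} gives~\eqref{inv} for $s\le1$. For larger $s$, divide the segment into steps with $s\le1$.\qed

\subsubsection{Proof of Lemma~\ref{lem:iso}}

Let $\Phi$ be the standard normal distribution function. The Gaussian isoperimetric inequality~\cite{Borell,ST} states that, for every Borel set $A$ and $s>0$,
\[
\Pr[Z\in A+B(0,s)]\ge\Phi\big(\Phi^{-1}(\Pr[Z\in A])+s\big).
\]
The function $\mathcal I=\Phi'\circ\Phi^{-1}$ is concave, vanishes at $0$ and $1$, and exceeds $0.398$ at $1/2$. So $\mathcal I(q)\ge0.796\min\{q,1-q\}$.

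The set $\mathcal K=\{s(v+\xi)\mid s\ge0,\ \|\xi\|\le\tau\}$ is a convex cone. Let $A=(E\cap B(z,\tau))+\mathcal K$, a countable union of compact sets. Define $P_A$ and $\Gamma_A$ like $P$ and $\Gamma$, with $A$ in place of $E$. Since $A+\mathcal K\subseteq A$, we have $A+B(0,s\tau)\subseteq A-sv$ for $s\ge0$. Therefore
\[
P_A(z+sv)\ge\Phi\big(\Phi^{-1}(P_A(z))+s\tau/r\big).
\]
Differentiating at $s=0$ gives $\Gamma_A(z)^Tv\ge\tau\,\mathcal I(P_A(z))$.

By~\eqref{inv}, the sets $A$ and $E$ agree on $B(z,\tau)$. So~\eqref{tail} gives $P_A(z)\in[0.24,0.76]$. Together with the Cauchy--Schwarz inequality, it also gives $|(\Gamma(z)-\Gamma_A(z))^Tv|\le\|v\|\,\tau/(4096R)\le\tau/2048$. Hence
\[
\Gamma(z)^Tv\ge(0.796\cdot0.24-1/2048)\,\tau\ge3\tau/16 .\tag*{\qed}
\]

\subsubsection{Proof of Lemma~\ref{lem:cut}}

We use the following result~\cite[Theorem 14 of the arXiv version]{LSV}. Let $Q\subseteq\R^n$ be convex with $B(0,1/\kappa)\subseteq Q\subseteq B(0,1)$, and let $\eta\in(0,1/2)$. Put $\eta'=(\eta/(n\kappa))^{c_1}$ for a suitable absolute constant $c_1$. Suppose an oracle accepts $q$ only if $\dist(q,Q)\le\eta'$, and rejects $q$ only if $B(q,\eta')\not\subseteq Q$. Then, given a point $b$, an algorithm making $O(n\log(n\kappa/\eta))$ oracle calls does one of two things with probability at least $1-\eta$. Either it correctly asserts that $\dist(b,Q)\le\eta$, or it returns a unit vector $\nu$ with $\nu^T(q-b)\le\eta$ whenever $B(q,\eta)\subseteq Q$.

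Set $\kappa=48\sqrt n/\iota$ and $\eta=\min\{\beta',R/(384\kappa)\}$. Let $\mu$ be the largest power of $1/2$ with $\mu\le\min\{\eta,\eta'/\kappa\}$, and put $\ell=3\mu R$. Each of the steps below has a fixed budget of $\tO(d)$ queries. If a step fails, the procedure returns any unit vector. For the analysis, assume~\eqref{star}.

\paragraph{Finding a crossing.}
Let $z_s=p+s(u-p)$ and $\omega(s)=\omega_k-s\iota$. The statement ``$z_s$ is $\omega(s)$-padded'' is true at $s=0$ and false at $s=1$. By bisection, find $s$ such that it is true at $s$ and false at $s+\mu$. For some signed coordinate vector $e'$, the point $b=z_{s+\mu}+\omega(s+\mu)e'$ is then outside $E$. Put $a=z_s+\omega(s+\mu)e'$, so that $b-a=\mu(u-p)$ and $\|b-a\|\le\ell/3$.

We show that $a$ lies well inside $E$. Write $\omega=\omega(s)$. The convex function $h+\frac12\|\cdot-z_s\|^2$ is at most $\omega^2/2$ at the points $z_s\pm\omega e_i$. Their convex hull contains $B(z_s,\omega/\sqrt n)$, so $h\le\omega^2/2$ on that ball. Choose $z'$ on its boundary with $z_s\in[z',y]$. Applying~\eqref{star} from $z'$ toward $y$ gives
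\[
h(z_s)\le\frac{\omega^2}2-\frac{\omega R}{2\sqrt n}.
\]
Now $a=(1-\lambda)(z_s+\omega e')+\lambda z_s$ with $\lambda=\mu\iota/\omega$. By~\eqref{wc} and $\omega\le R/(4\sqrt n)$,
\begin{equation}\label{deep}
h(a)\le\lambda\Big(\omega^2-\frac{\omega R}{2\sqrt n}\Big)\le-\frac{\mu\iota R}{4\sqrt n}=-\frac{4\ell}\kappa .
\end{equation}

\paragraph{A convex model.}
Let $Q=\{q\in B(a,\ell)\mid h(q)+\frac12\|q-a\|^2\le0\}$. This is a convex subset of $E$, and it contains $B(a,\ell/\kappa)$ by~\eqref{deep}. At any $q\in E\cap B(a,\ell)$, the convex function defining $Q$ is at most $\ell^2/2$. By~\eqref{deep}, moving $q$ a fraction $\ell\kappa/8\le\eta'$ of the way to $a$ puts it in $Q$. So after translating by $a$ and scaling by $1/\ell$, membership in $E\cap B(a,\ell)$ is an admissible oracle for $Q$.

Bisect $[a,b]$ to find $q_0\in E$ and $q_1\notin E$ with $\|q_1-q_0\|\le\eta\ell$. Put $b'=q_1+2\kappa\eta(q_1-a)$, so that $\|b'-q_0\|\le\kappa\eta\ell$. A unit vector separating $q_1$ from $Q$ has inner product at least $\ell/\kappa$ with $q_1-a$. Hence $\dist(b',Q)\ge2\eta\ell$. With probability at least $1-\eta$, the cited algorithm applied to $b'$ therefore returns $\nu$ with
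\begin{equation}\label{sep}
\nu^T(q-b')\le\eta\ell\qquad\text{whenever }B(q,\eta\ell)\subseteq Q .
\end{equation}

\paragraph{Validity of the cut.}
Taking $q=a+(1/\kappa-\eta)\ell\nu$ in~\eqref{sep} gives $\nu^T(b'-a)>0$, and so $\nu^T(u-p)>0$. For some $s'\le1$, we have $u-q_0=(1-s')(u-p)-\omega(s+\mu)e'$. Therefore
\[
\nu^T(u-q_0)\ge-\omega_0\ge-\tau/4 .
\]
Next, let $y'=y+\tau\nu$ and $q=q_0+\frac\mu2(y'-q_0)$. By~\eqref{star}, we have $\|q-a\|\le2\ell/3$ and $h(q)\le-\ell R/6$. Since $\eta\le1/3$ and $\sqrt2\eta+\ell/2\le R/6$, the ball $B(q,\eta\ell)$ lies in $Q$. So~\eqref{sep} gives $\frac\mu2\nu^T(y'-q_0)\le2\kappa\eta\ell$, that is,
\[
\nu^T(y'-q_0)\le12\kappa\eta R\le\tau/4 .
\]
Subtracting the two bounds yields $\nu^T(y-u)+\tau\le\tau/2$.\qed

\subsubsection{Proof of Lemma~\ref{lem:stage}}

Let $\Pi\in\{0,\dots,m\}^q$ be the transcript, and put $\bar a_j=\Ex[a_j\mid\Pi]$. Each result imposes a separate condition on each vector. So every transcript corresponds to a product set, and the $a_j$ remain independent given $\Pi$. Consequently,
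\[
m=\Ex\Big\|\sum_ja_j\Big\|^2=\Ex\Big\|\sum_j\bar a_j\Big\|^2+\sum_j\Ex\|a_j-\bar a_j\|^2
=\Ex\Big\|\sum_j\bar a_j\Big\|^2+m-\sum_j\Ex\|\bar a_j\|^2 .
\]

Stack the vectors into $a\in\R^{m\bar d}$. Fix a transcript of probability $\alpha>0$, and let $\bar a$ be the conditional mean of $a$. By Jensen's inequality,
\[
\exp(\bar d\|\bar a\|^2)\le\alpha^{-1}\,\Ex\exp(\bar d\,\bar a^Ta)=\alpha^{-1}\exp(\bar d\|\bar a\|^2/2).
\]
So $\sum_j\|\bar a_j\|^2\le(2/\bar d)\ln(1/\alpha)$. The entropy of $\Pi$ is at most $q\ln(m+1)$, and therefore
\[
\Ex\Big\|\sum_j\bar a_j\Big\|^2=\sum_j\Ex\|\bar a_j\|^2\le\frac{2q\ln(m+1)}{\bar d}.
\]

Suppose a transcript contains a test $(w,\vartheta)$ with $\vartheta\ge c$ and result $0$. The transcript determines $w$, and $w^T\sum_ja_j\ge c\sqrt m$ for all vectors consistent with it. Hence $\|\sum_j\bar a_j\|^2\ge c^2m$ for that transcript. Markov's inequality completes the proof.\qed

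\section{Conclusion and Future Directions}

Given a feasible starting ball, Fritz-John points can be found efficiently without access to a constraint function. For Lipschitz weakly convex problems, we determined the number of pass/fail queries needed up to logarithms, for small $\epsilon$ and every dimension above a logarithmic threshold. For arbitrary closed sets and Lipschitz objectives, we matched the rate known for unconstrained minimization from function values.

Three questions remain. For arbitrary closed sets, our bounds differ by a factor $M/\epsilon$ in high dimension and by more in low dimension. Our lower bounds say nothing about fixed dimension as $\epsilon\to0$. Finally, we have not optimized the dependence of Corollary~\ref{cor:kkt} on the constraint qualification constant $\sigma$.

{\small
\begin{thebibliography}{99}

\bibitem{AD} C.~Audet and J.~E. Dennis, \emph{Mesh adaptive direct search algorithms for constrained optimization}, SIAM J. Optim., 17 (2006).

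\bibitem{BJKS} Z.~Bar-Yossef, T.~S. Jayram, R.~Kumar, and D.~Sivakumar, \emph{An information statistics approach to data stream and communication complexity}, J. Comput. System Sci., 68 (2004).

\bibitem{BDL} D.~Boob, Q.~Deng, and G.~Lan, \emph{Stochastic first-order methods for convex and nonconvex functional constrained optimization}, Math. Program., 197 (2023).

\bibitem{Borell} C.~Borell, \emph{The Brunn--Minkowski inequality in Gauss space}, Invent. Math., 30 (1975).

\bibitem{BK} G.~Buzaglo and G.~Kornowski, \emph{Optimal algorithms for nonsmooth nonconvex stochastic optimization with constraints}, arXiv:2610.13787 (2026).

\bibitem{CDHS} Y.~Carmon, J.~C. Duchi, O.~Hinder, and A.~Sidford, \emph{Lower bounds for finding stationary points I}, Math. Program., 184 (2020).

\bibitem{CJW} J.~Chen, M.~I. Jordan, and M.~J. Wainwright, \emph{HopSkipJumpAttack: A query-efficient decision-based attack}, IEEE Symposium on Security and Privacy, 2020.

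\bibitem{CLSW} F.~H. Clarke, Y.~S. Ledyaev, R.~J. Stern, and P.~R. Wolenski, \emph{Nonsmooth Analysis and Control Theory}, Springer, 1998.

\bibitem{CRK} J.~Cohen, E.~Rosenfeld, and J.~Z. Kolter, \emph{Certified adversarial robustness via randomized smoothing}, ICML, 2019.

\bibitem{CMO} A.~Cutkosky, H.~Mehta, and F.~Orabona, \emph{Optimal stochastic non-smooth non-convex optimization through online-to-non-convex conversion}, ICML, 2023.

\bibitem{DDLPY} D.~Davis, D.~Drusvyatskiy, Y.~T. Lee, S.~Padmanabhan, and G.~Ye, \emph{A gradient sampling method with complexity guarantees for Lipschitz functions in high and low dimensions}, NeurIPS, 2022.

\bibitem{DRRZ} K.~J. Dzahini, F.~Rinaldi, C.~W. Royer, and D.~Zeffiro, \emph{Direct-search methods in the year 2025: Theoretical guarantees and algorithmic paradigms}, arXiv:2403.05322.

\bibitem{GJ} B.~Grimmer and Z.~Jia, \emph{Goldstein stationarity in Lipschitz constrained optimization}, arXiv:2310.03690 (2023).

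\bibitem{Grunbaum} B.~Gr\"unbaum, \emph{Partitions of mass-distributions and of convex bodies by hyperplanes}, Pacific J. Math., 10 (1960).

\bibitem{JG} Z.~Jia and B.~Grimmer, \emph{First-order methods for nonsmooth nonconvex functional constrained optimization with or without Slater points}, arXiv:2212.00927 (2022).

\bibitem{Kerger} P.~Kerger, \emph{Closing the oracle-complexity gap in derivative-free convex optimization: A near-quadratic lower bound from exact function values}, arXiv:2607.13335 (2026).

\bibitem{KS} G.~Kornowski and O.~Shamir, \emph{An algorithm with optimal dimension-dependence for zero-order nonsmooth nonconvex stochastic optimization}, J. Mach. Learn. Res., 25 (2024).

\bibitem{LW} S.~Le~Digabel and S.~M. Wild, \emph{A taxonomy of constraints in black-box simulation-based optimization}, Optim. Eng., 25 (2024).

\bibitem{LV} J.~C.~H. Lee and P.~Valiant, \emph{Optimizing star-convex functions}, FOCS, 2016.

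\bibitem{LSV} Y.~T. Lee, A.~Sidford, and S.~S. Vempala, \emph{Efficient convex optimization with membership oracles}, COLT, 2018; arXiv:1706.07357.

\bibitem{LP} J.~Li and S.~Pan, \emph{Optimal oracle complexity for weakly convex optimization}, arXiv:2608.03246 (2026).

\bibitem{MLY} R.~Ma, Q.~Lin, and T.~Yang, \emph{Quadratically regularized subgradient methods for weakly convex optimization with weakly convex constraints}, ICML, 2020.

\bibitem{Mifflin} R.~Mifflin, \emph{An algorithm for constrained optimization with semismooth functions}, Math. Oper. Res., 2 (1977).

\bibitem{Polyak} B.~T. Polyak, \emph{A general method for solving extremum problems}, Soviet Math. Dokl., 8 (1967).

\bibitem{Rock} R.~T. Rockafellar, \emph{Clarke's tangent cones and the boundaries of closed sets in $\R^n$}, Nonlinear Anal., 3 (1979).

\bibitem{SX} K.~Scheinberg and Z.~Xiong, \emph{Function-free optimization via comparison oracles}, arXiv:2604.26867 (2026).

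\bibitem{ST} V.~N. Sudakov and B.~S. Tsirelson, \emph{Extremal properties of half-spaces for spherically invariant measures}, J. Soviet Math., 9 (1978).

\bibitem{ZZQL} H.~Zhang, C.~Zhang, Z.~Qi, and Z.~Lin, \emph{Near-optimal lower bounds for randomized algorithms in exact value zeroth-order convex optimization}, arXiv:2607.16558 (2026).

\bibitem{ZLJSJ} J.~Zhang, H.~Lin, S.~Jegelka, S.~Sra, and A.~Jadbabaie, \emph{Complexity of finding stationary points of nonconvex nonsmooth functions}, ICML, 2020.

\end{thebibliography}
}
\end{document}
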